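# A short proof of the minimax rate for a high-dimensional semiparametric time series model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Xu and Liu showed that $\sqrt{rd/T}$ is the minimax Frobenius rate for estimating a rank $r$ transition matrix from $T$ observations of a $d$-dimensional elliptical copula autoregression. We give a short, self-contained proof of both bounds. The lower bound follows from a volume comparison and the Cauchy–Schwarz inequality. It needs no packing, Kullback–Leibler divergence or Fano inequality. The upper bound follows from one Gaussian Hölder inequality, proved here and used twice, and a deterministic Lipschitz bound for the entrywise sine. The argument also removes a sample size condition and one error term from the original upper bound.

**Keywords:** transition matrix estimation; elliptical copula; $\alpha$-mixing; Gaussian decoupling; minimax lower bound.

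## 1 Introduction

Low-rank vector autoregressions describe large time series that are driven by a few factors (Negahban and Wainwright, 2011). Han, Xu and Liu, henceforth HXL, studied a semiparametric version in which the observations $X_t\in\mathbb R^d$ satisfy

$$f(X_t)=Af(X_{t-1})+E_t. \tag{1.1}$$

Here $f$ is an unknown coordinatewise increasing map, the latent series $f(X_t)$ is elliptical, and $\operatorname{rank}(A)\le r$. Their main result is that the optimal rate for estimating $A$ is $\sqrt{rd/T}$. It consists of an upper bound for a sign-based estimator (their Theorem 3.4) and a minimax lower bound (their Theorem 4.1). This paper proves both by simpler means.

For the upper bound, HXL import three results: the subgaussianity of sign vectors (Barber and Kolar, 2018), a Bernstein inequality for mixing sequences (Merlevède et al., 2011), and bounds for a Taylor expansion of the sine (Wegkamp and Zhao, 2016). We replace the first two by a single inequality, applied once across coordinates and once across time. We replace the third by a Lipschitz bound with no remainder, so no entrywise concentration is needed.

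For the lower bound, HXL construct a packing, evaluate a $Td\times Td$ determinant by block elimination, and apply a Fano-type lemma. We instead choose a matrix $A$ that the given estimator rarely approaches when the data are white noise. Cauchy–Schwarz then shows that it rarely approaches $A$ when $A$ is the truth.

Beyond elementary probability, linear algebra and convexity, the two proofs use only Itô's formula and the martingale representation theorem.

### 1.1 Other related works

The Gaussian Hölder inequality is a form of the Brascamp–Lieb inequality. Klein et al. (1982) proved a version for stationary sequences, and the version below is from Chen et al. (2015). Our proof of it adapts the martingale proof of hypercontractivity by Neveu (1976). The bound on Gaussian correlations by mixing coefficients is due to Kolmogorov and Rozanov (1960). Zou and Vershynin (2026) give a short account of sign subgaussianity by the covariance splitting of Barber and Kolar.

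Power series and Hadamard products were applied to the sine transform by Wegkamp and Zhao (2016), Barber and Kolar (2018) and Dirksen et al. (2022). Those papers expand around the population matrix and treat the higher-order terms separately. We expand both matrices around zero. Our treatment of the nuclear norm penalty is the argument of Koltchinskii et al. (2011), which HXL also use, reduced to the case needed here.

Lower bounds for autoregressions usually combine a packing with a Kullback–Leibler bound. See Simchowitz et al. (2018) and, for low rank, Zheng et al. (2025). Dalle and De Castro (2022) control the divergence through the deviation of the stacked covariance from the identity, as we do for the second moment of the likelihood ratio. Volume ratios replace packings in Duchi and Wainwright (2013), and Chen et al. (2016) combine them with the $\chi^2$ divergence. Section 4 uses that idea in an elementary form.

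### 1.2 Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle M,N\rangle=\operatorname{Tr}(M^\top N)$. We write $M\circ N$ for the entrywise product and $M^{\circ k}$ for the entrywise power. The functions $\sin$ and $\operatorname{sign}$ act entrywise. Throughout, $T\ge2$, $1\le r\le d$, and

$$\mathcal A(r,\gamma_{\max})=\{A\in\mathbb R^{d\times d}:\operatorname{rank}(A)\le r,\ \|A\|_2\le\gamma_{\max}\}.$$

### 1.3 Paper organization

Section 2 recalls the model and the estimator. Section 3 states the upper bound, and Section 4 states and proves the lower bound. Section 5, which the main result does not need, weakens the ellipticity assumption. Section 6 compares the proofs. The appendix contains the remaining proofs in full.

## 2 Model description and estimation procedure

### 2.1 Model description

HXL define Model (1.1) by two properties.

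**(P1)** For some strictly increasing $f_1,\dots,f_d$, the series $Z_t=f(X_t)$ is centered and satisfies (1.1). The matrices $\Sigma_h=\mathbb EZ_tZ_{t+h}^\top$, $h=0,1$, do not depend on $t$, and $\Sigma=\Sigma_0$ has unit diagonal. The transition matrix is identified by the Yule–Walker equation $A\Sigma=\Sigma_1^\top$.

**(P2)** For every $T$, the stacked vector $Z=(Z_1,\dots,Z_T)$ is continuous and elliptical. Thus $Z$ has the law of $\xi V^{1/2}\omega$, where $V=\operatorname{Cov}(Z)$, the vector $\omega$ is uniform on the unit sphere, and $\xi>0$ is independent of $\omega$.

As in HXL, each $X_{tj}$ has median zero. The events $\{X_{tj}>0\}$ and $\{Z_{tj}>0\}$ are then nested and both have probability $1/2$. Hence $S_t:=\operatorname{sign}(X_t)=\operatorname{sign}(Z_t)$ almost surely.

Let $G=(G_1,\dots,G_T)\sim N(0,V)$. It has the same representation as $Z$, with a different positive $\xi$. Therefore

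$$\text{signs of linear forms have the same joint law for }Z\text{ and for }G. \tag{2.1}$$

We also use the formula of Sheppard (1899). If $a,b$ are centered and jointly Gaussian with correlation $\rho$, then

$$\mathbb E\operatorname{sign}(a)\operatorname{sign}(b)=4\,\mathbb P(a>0,b>0)-1=\tfrac2\pi\arcsin\rho. \tag{2.2}$$

Indeed, $\{a>0,b>0\}$ is the event that a standard planar Gaussian lies in a sector of angle $\pi/2+\arcsin\rho$. In particular, $\Gamma_h:=\mathbb ES_tS_{t+h}^\top$ satisfies $\Sigma_h=\sin(\frac\pi2\Gamma_h)$.

### 2.2 Estimation procedure

For $h=0,1$, put

$$\widehat\Gamma_h=\frac1{T-h}\sum_{t=1}^{T-h}S_tS_{t+h}^\top,\qquad \widehat\Sigma_h=\sin\big(\tfrac\pi2\widehat\Gamma_h\big).$$

The estimator of HXL is

$$\widehat A_\lambda=\operatorname*{argmin}_{Q\in\mathbb R^{d\times d}}\ \langle Q\widehat\Sigma_0,Q\rangle-2\langle\widehat\Sigma_1^\top,Q\rangle+\lambda\|Q\|_*.$$

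The minimizer exists and is unique when $\widehat\Sigma_0$ is positive definite. Its definition in other cases plays no role.

**Lemma 2.1.** *Let $W=2(\widehat\Sigma_1^\top-A\widehat\Sigma_0)$. If $\operatorname{rank}(A)\le r$, $\lambda_{\min}(\widehat\Sigma_0)\ge\mu>0$ and $\|W\|_2\le\lambda$, then*

$$\|\widehat A_\lambda-A\|_F\le\frac{\sqrt r}{2\mu}\big(\lambda+\sqrt2\,\|W\|_2\big).$$

## 3 Properties of the estimator

Let $\alpha(k)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over all $t$, $E\in\sigma(Z_s:s\le t)$ and $F\in\sigma(Z_s:s\ge t+k)$. HXL make two assumptions.

- **(A1)** The eigenvalues of $\Sigma$ lie between two positive absolute constants.
- **(A2)** $\alpha(k)\le\exp(-\kappa_1k^{\gamma_1})$ for all $k\ge1$, with absolute constants $\kappa_1,\gamma_1>0$.

These provide absolute constants $\Lambda$ and $K$ such that

$$\lambda_{\max}(\Sigma)\le\Lambda,\qquad 3+4\pi\sum_{k\ge1}\alpha(k)\le K. \tag{3.1}$$

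**Theorem 3.1.** *Assume (P1), (P2), (3.1) and $A\in\mathcal A(r,\gamma_{\max})$. Let $C_1,C_2\ge144\Lambda\sqrt K$, and put $\delta_0=C_1\sqrt{d/T}$ and $\delta_1=C_2\sqrt{d/(T-1)}$. If*

$$\lambda\ge2(\gamma_{\max}\delta_0+\delta_1),\qquad 0<\mu\le\lambda_{\min}(\Sigma)-\delta_0, \tag{3.2}$$

*then*

$$\mathbb P\Big(\|\widehat A_\lambda-A\|_F\ge\frac{\sqrt r}{2\mu}\big(\lambda+2\sqrt2\,\gamma_{\max}\delta_0+2\sqrt2\,\delta_1\big)\Big)\le2e^{-C_3d}, \tag{3.3}$$

*where $C_3=\min(C_1,C_2)^2/(4096K\Lambda^2)$.*

This contains Theorem 3.4 of HXL, with the same estimator, tuning conditions and error threshold. Their probability bound has the additional term $d^2\exp(-2\sqrt{T/d})$. They also require $T\ge\kappa_2d^{1+2/\gamma_1}$, which means $T\gtrsim d^3$ for geometric mixing. Here (3.2) asks only for $T\gtrsim d$.

**Remark 3.2.** HXL leave implicit that $C_1$ and $C_2$ are sufficiently large. Their proof needs this to absorb a factor $9^d$. By Theorem 4.1 below, the statement would be false for arbitrarily small constants.

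The proof rests on the following inequality.

**Lemma 3.3 (Gaussian Hölder inequality).** *Let $Y_1,\dots,Y_n$ be centered, jointly Gaussian vectors. Let $q>0$ satisfy*

$$\operatorname{Var}\Big(\sum_ia_i^\top Y_i\Big)\le q\sum_i\operatorname{Var}(a_i^\top Y_i)\quad\text{for all }a_1,\dots,a_n. \tag{3.4}$$

*Then, for bounded measurable functions $g_i$,*

$$\mathbb E\exp\Big(\sum_ig_i(Y_i)\Big)\le\prod_i\big(\mathbb Ee^{qg_i(Y_i)}\big)^{1/q}.$$

Using it with $q=\Lambda$ across coordinates and $q=K$ across time gives concentration of the sign matrices.

**Proposition 3.4.** *Under (P1), (P2) and (3.1), for $h\in\{0,1\}$ and $0<\theta\le1$,*

$$\mathbb P\big(\|\widehat\Gamma_h-\Gamma_h\|_2\ge8\Lambda\theta\big)\le81^d\exp\Big(-\frac{(T-h)\theta^2}{2K}\Big).$$

The passage to $\widehat\Sigma_h$ is deterministic. Both $\Gamma_h$ and, almost surely, $\widehat\Gamma_h$ lie in the convex hull $\mathcal C$ of $\{xy^\top:x,y\in\{-1,1\}^d\}$.

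**Lemma 3.5.** *For $M,N\in\mathcal C$,*

$$\big\|\sin(\tfrac\pi2M)-\sin(\tfrac\pi2N)\big\|_2\le4\|M-N\|_2.$$

## 4 Minimax lower bound

For $\|A\|_2<1$, let $\mathbb P_A$ be the law of $T$ observations of the stationary Gaussian series $X_t=AX_{t-1}+E_t$ with independent innovations $E_t\sim N(0,I-AA^\top)$. This is Model (1.1) with $\Sigma=I$ and $f$ the identity, the same submodel that HXL use.

**Theorem 4.1.** *Suppose $\tau:=\sqrt{rd/T}\le\min(\gamma_{\max},1/4)$. For every estimator $\widehat A$ and every $\varepsilon>0$, there is $A\in\mathcal A(r,\gamma_{\max})$ with $\|A\|_2\le1/4$ such that*

$$\mathbb P_A\big(\|\widehat A-A\|_F<\varepsilon\tau\big)\le(9\varepsilon)^{rd/2}. \tag{4.1}$$

*Consequently, for each $\beta\in(0,1)$ and $C_\beta=(1-\beta)^4/100$,*

$$\inf_{\widehat A}\ \sup_{A\in\mathcal A(r,\gamma_{\max}),\ \|A\|_2\le1/4}\mathbb P_A\Big(\|\widehat A-A\|_F^2\ge C_\beta\frac{rd}T\Big)>\beta. \tag{4.2}$$

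Theorem 4.1 of HXL asserts (4.2) for some $C_\beta>0$ and all large $T$ when $rd/T=o(1)$. Its supremum runs over a larger class, in which $\Sigma$ and $f$ also vary. It therefore follows at once.

*Proof.* Let $\mathcal B$ be the set of matrices with $\|A\|_F\le\tau$ that vanish outside their first $r$ columns. It is a Euclidean ball of dimension $rd$ contained in $\mathcal A(r,\gamma_{\max})$. Write $F_A=\{\|\widehat A-A\|_F<\varepsilon\tau\}$.

Whatever the data, $F_A$ holds for at most a fraction $\varepsilon^{rd}$ of the volume of $\mathcal B$. By Fubini's theorem, some $A\in\mathcal B$ has

$$\mathbb P_0(F_A)\le\varepsilon^{rd}.$$

Fix this $A$. The stacked sample is $N(0,I)$ under $\mathbb P_0$ and $N(0,I+H)$ under $\mathbb P_A$. Here $H$ is symmetric, with zero diagonal blocks and with $A^k$ along its $k$th block subdiagonal. Since $\|A\|_2\le1/4$,

$$\|H\|_2\le2\sum_{k\ge1}4^{-k}=\frac23,\qquad \|H\|_F^2\le2T\|A\|_F^2\sum_{k\ge0}16^{-k}\le\frac{32}{15}\,rd.$$

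Let $\varphi_v$ be the $N(0,v)$ density. For $x^2\le1/2$, a Gaussian integral gives $\int\varphi_{1+x}^2/\varphi_1=(1-x^2)^{-1/2}\le e^{x^2}$. Both laws are product measures in an orthonormal eigenbasis of $H$, so $L=d\mathbb P_A/d\mathbb P_0$ satisfies

$$\mathbb E_0L^2\le\exp(\|H\|_F^2)\le9^{rd}.$$

By Cauchy–Schwarz, $\mathbb P_A(F_A)^2\le\mathbb E_0L^2\cdot\mathbb P_0(F_A)\le(9\varepsilon)^{rd}$, which is (4.1). For $\varepsilon=(1-\beta)^2/10$, the right side of (4.1) is at most $\sqrt{0.9}\,(1-\beta)$. This gives (4.2). ∎

**Remark 4.2.** The laws in (4.2) satisfy (A1) and (A2), so the two bounds concern a common class. Indeed, the maximal correlation between jointly Gaussian families is the supremum of the correlations of linear forms (Kolmogorov and Rozanov, 1960). With the Markov property, this gives $\alpha(k)\le\|A^k\|_2\le4^{-k}$.

## 5 Extension to pairwise elliptical series

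Our proof of Proposition 3.4 uses (P2) for the whole sample. This is a hypothesis of HXL's theorem, but their argument invokes it only for consecutive observations. For completeness, we show that their rate also holds under the weaker property

**(P2′)** Each pair $(Z_t,Z_{t+1})$ is continuous and elliptical.

**Theorem 5.1.** *Assume (P1), (P2′), (A1), (A2), $A\in\mathcal A(r,\gamma_{\max})$ and $T\ge\kappa_2d^{1+2/\gamma_1}$ with $\kappa_2>0$. For each $C_3>0$ there is $C_0=C_0(C_3,\Lambda,\kappa_1,\kappa_2,\gamma_1)$ such that (3.2) implies (3.3) whenever $C_1,C_2\ge C_0$.*

Only one step of the proof changes. It is replaced by a blocking argument in Section A2, again without the inequality of Merlevède et al. (2011).

## 6 Discussions

The table compares the two proofs of the main result.

| Step | HXL | This paper |
|---|---|---|
| Subgaussian signs | Quoted from earlier work | Lemma 3.3 |
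| Dependence in time | Quoted Bernstein inequality | Lemma 3.3 again |
| Sine transform | Taylor expansion, two quoted lemmas, entrywise concentration | Lemma 3.5 |
| Lags zero and one | Separate arguments | One argument |
| Choice of a hard matrix | Varshamov–Gilbert packing | Averaging over a ball |
| Comparison of laws | Block determinant recursion | Two geometric series and a scalar integral |
| Conclusion of the lower bound | Fano-type lemma | Cauchy–Schwarz |

One can also avoid HXL's determinant recursion by the chain rule for the Kullback–Leibler divergence, as is common in system identification. That shortcut leaves the packing and the Fano-type lemma in place, and Section 4 needs neither.

The shorter arguments also settle two details. At lag one, HXL apply lemmas stated for symmetric matrices (their Lemmas A2.6 and A2.8) to nonsymmetric ones. Proposition 3.4 and Lemma 3.5 require no symmetry. Further, their Fano-type bound carries a factor $\sqrt M/(1+\sqrt M)$, where $M$ is the size of the packing. It therefore does not reach every $\beta<1$ when $rd$ stays bounded, whereas (4.1) does.

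## References

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *The Annals of Statistics*, 46(6B):3422–3450.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689.

Chen, X., Guntuboyina, A., and Zhang, Y. (2016). On Bayes risk lower bounds. *Journal of Machine Learning Research*, 17. arXiv:1410.0503.

Dalle, G. and De Castro, Y. (2022). Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13(4):691–696.

Dirksen, S., Maly, J., and Rauhut, H. (2022). Covariance estimation under one-bit quantization. *The Annals of Statistics*, 50(6). arXiv:2104.01280.

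Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

Han, F., Xu, S., and Liu, H. Rate-optimal estimation of a high-dimensional semiparametric time series model. Manuscript, sites.stat.washington.edu/people/fanghan/paper-VAR.pdf.

Klein, A., Landau, L. J., and Shucker, D. S. (1982). Decoupling inequalities for stationary Gaussian processes. *The Annals of Probability*, 10(3):702–708.

Kolmogorov, A. N. and Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications*, 5(2):204–208.

Koltchinskii, V., Lounici, K., and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics*, 39(5):2302–2329.

Merlevède, F., Peligrad, M., and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields*, 151:435–474.

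Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics*, 39(2):1069–1097.

Neveu, J. (1976). Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Annales de l'Institut Henri Poincaré B*, 12(2):105–109.

Sheppard, W. F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. *Philosophical Transactions of the Royal Society A*, 192:101–167.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. arXiv:1802.08334.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli*, 22(2):1184–1226.

Zheng, F., Jedra, Y., and Proutiere, A. (2025). Near-optimal rank adaptive inference of high dimensional matrices. arXiv:2510.08117.

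Zou, G. and Vershynin, R. (2026). On the subgaussianity of quantized linear maps: An AI-assisted note. arXiv:2605.27563.

## A1 Proofs of main results

### A1.1 Proof of Theorem 3.1

Let $C=\min(C_1,C_2)$. For $h=0,1$, take $\theta=C\sqrt{d/(T-h)}/(32\Lambda)$. By (3.2), $C\sqrt{d/T}\le\Lambda$, so $\theta\le1$. Proposition 3.4 and Lemma 3.5 give

$$\mathbb P\big(\|\widehat\Sigma_h-\Sigma_h\|_2\ge\delta_h\big)\le81^de^{-2C_3d}\le e^{-C_3d},$$

because $C_3\ge144^2/4096>\log81$. Outside these two events, $\lambda_{\min}(\widehat\Sigma_0)\ge\mu$. Moreover, $A\Sigma=\Sigma_1^\top$ gives

$$\|W\|_2=2\big\|(\widehat\Sigma_1-\Sigma_1)^\top-A(\widehat\Sigma_0-\Sigma)\big\|_2<2(\delta_1+\gamma_{\max}\delta_0)\le\lambda.$$

Lemma 2.1 now yields (3.3). ∎

### A1.2 Proof of Lemma 3.3

Let $B=(B_1,\dots,B_n)$ be a Brownian motion on $[0,1]$ with $B(1)$ distributed as $(Y_1,\dots,Y_n)$. The martingale

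$$M_i(s)=\mathbb E\big[e^{qg_i(B_i(1))}\,\big|\,B_i(u),\ u\le s\big]$$

is bounded away from zero and infinity. Martingale representation in the filtration of $B_i$ gives $dM_i=M_i\,dN_i$, where $N_i=\int a_i^\top dB_i$ for a predictable process $a_i$. By Itô's formula, $M_i=M_i(0)\exp(N_i-\frac12[N_i])$, where $[\,\cdot\,]$ denotes quadratic variation.

Each $N_i$ is also a stochastic integral in the filtration of $B$. Put $N=q^{-1}\sum_iN_i$. Applying (3.4) to the values of the integrands at each time gives $[N]\le q^{-1}\sum_i[N_i]$. Hence

$$\frac{\exp\sum_ig_i(B_i(1))}{\prod_iM_i(0)^{1/q}}=\prod_i\Big(\frac{M_i(1)}{M_i(0)}\Big)^{1/q}\le\exp\big(N(1)-\tfrac12[N](1)\big).$$

The right side is the final value of a positive local martingale started at one, so its mean is at most one. Since $M_i(0)=\mathbb Ee^{qg_i(Y_i)}$, the lemma follows. ∎

### A1.3 Proof of Proposition 3.4

By (2.1), we may take $S_t=\operatorname{sign}(G_t)$. Put $n=T-h$, fix unit vectors $u,v$, and let

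$$\eta_t=\frac{(u^\top S_t)(v^\top S_{t+h})}{4\Lambda},\qquad\zeta_t=\eta_t-\mathbb E\eta_t.$$

**Step I: across coordinates.** Since $\Sigma$ has unit diagonal, the coordinates of $G_t$ satisfy (3.4) with $q=\Lambda$. Thus, for real $x$,

$$\mathbb Ee^{xu^\top S_t}\le\prod_j\cosh(\Lambda xu_j)^{1/\Lambda}\le e^{\Lambda x^2/2}.$$

Averaging over $x\sim N(0,1/(2\Lambda))$ gives $\mathbb E\exp\big((u^\top S_t)^2/(4\Lambda)\big)\le\sqrt2$. The same holds for $v^\top S_{t+h}$. By $|ab|\le(a^2+b^2)/2$ and Cauchy–Schwarz, $\mathbb Ee^{|\eta_t|}\le\sqrt2$.

For $0<\theta\le1$, the power series gives $e^{\theta y}\le1+\theta y+\theta^2(e^{|y|}-1)$. Hence $\mathbb Ee^{\theta\eta_t}\le1+\theta\,\mathbb E\eta_t+\theta^2/2$, and so

$$\mathbb Ee^{\theta\zeta_t}\le e^{\theta^2/2}. \tag{A1.1}$$

**Step II: across time.** We check (3.4) with $q=K$ for $Y_t=(G_t,G_{t+h})$, $1\le t\le n$. Let $\ell_t=a_t^\top Y_t$ have variance $\sigma_t^2$, and discard the terms with $\sigma_t=0$. Let $\rho_{st}$ be the correlation of $\ell_s$ and $\ell_t$. For $t\ge s+2$, (2.2) gives

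$$|\rho_{st}|\le|\arcsin\rho_{st}|=2\pi\big|\mathbb P(\ell_s>0,\ell_t>0)-\tfrac14\big|\le2\pi\alpha(t-s-1).$$

The last inequality holds because, by (2.1), the probability is unchanged when $G$ is replaced by $Z$. Using $|\rho_{st}|\le1$ for $|t-s|\le1$, we get $\sum_s|\rho_{st}|\le K$. Therefore

$$\operatorname{Var}\Big(\sum_t\ell_t\Big)\le\sum_{s,t}|\rho_{st}|\frac{\sigma_s^2+\sigma_t^2}2\le K\sum_t\sigma_t^2.$$

Each $\zeta_t$ is a bounded function of $Y_t$. Lemma 3.3 and (A1.1) thus give $\mathbb E\exp(\frac\theta K\sum_t\zeta_t)\le e^{n\theta^2/(2K)}$. By Markov's inequality,

$$\mathbb P\big(u^\top(\widehat\Gamma_h-\Gamma_h)v\ge4\Lambda\theta\big)=\mathbb P\Big(\sum_t\zeta_t\ge n\theta\Big)\le e^{-n\theta^2/(2K)}.$$

**Step III: a net.** A maximal $1/4$-separated subset $\mathcal N$ of the unit sphere has at most $9^d$ points, by comparison of volumes. For any matrix $M$, approximating its top singular vectors from $\mathcal N$ gives $\|M\|_2\le\max_{u,v\in\mathcal N}u^\top Mv+\frac12\|M\|_2$. A union bound over $\mathcal N\times\mathcal N$ finishes the proof. ∎

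### A1.4 Proof of Lemma 3.5

For sign vectors $x,y$, the map $H\mapsto(xy^\top)\circ H=\operatorname{diag}(x)H\operatorname{diag}(y)$ preserves the spectral norm. By convexity, entrywise multiplication by a member of $\mathcal C$ is a contraction. Hence

$$\|M^{\circ k}-N^{\circ k}\|_2=\Big\|\sum_{j=0}^{k-1}M^{\circ j}\circ N^{\circ(k-1-j)}\circ(M-N)\Big\|_2\le k\|M-N\|_2.$$

Summing the sine series gives the constant $\sum_{k\text{ odd}}k(\pi/2)^k/k!=\frac\pi2\cosh\frac\pi2<4$. ∎

### A1.5 Proof of Lemma 2.1

Let $D=\widehat A_\lambda-A$. Optimality says that $W-2D\widehat\Sigma_0$ is a subgradient of $\lambda\|\cdot\|_*$ at $\widehat A_\lambda$.

Take a compact singular value decomposition $A=U_1\Delta U_2^\top$. Put $P_i=I-U_iU_i^\top$ and $H=\lambda U_1U_2^\top+P_1WP_2$. The two summands of $H$ have orthogonal row spaces and orthogonal column spaces, so $\|H\|_2\le\lambda$. Also $\langle H,A\rangle=\lambda\|A\|_*$. Thus $H$ is a subgradient at $A$, and monotonicity of subgradients gives

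$$2\mu\|D\|_F^2\le2\langle D\widehat\Sigma_0,D\rangle\le\langle W-H,D\rangle\le\|W-H\|_F\|D\|_F.$$

Finally,

$$W-H=U_1U_1^\top W+P_1WU_2U_2^\top-\lambda U_1U_2^\top.$$

The first two terms are orthogonal, and each has Frobenius norm at most $\sqrt r\,\|W\|_2$. Hence $\|W-H\|_F\le\sqrt{2r}\,\|W\|_2+\lambda\sqrt r$. ∎

## A2 Proof of Theorem 5.1

Apart from Step II of Section A1.3, the proof of Theorem 3.1 applies (2.1) only to one pair $(Z_t,Z_{t+1})$ at a time. Step I thus remains valid under (P2′), and it gives $\mathbb Ee^{|\zeta_t|}\le2$. It suffices to find $C'=C'(C_3,\kappa_1,\kappa_2,\gamma_1)$ with

$$\mathbb P\Big(\sum_{t\le n}\zeta_t>C'\sqrt{nd}\Big)\le e^{-(C_3+5)d}. \tag{A2.1}$$

Step III and Lemmas 3.5 and 2.1 then give the theorem with $C_0=33\Lambda C'$.

Below, $c$ denotes positive constants depending only on $\kappa_1,\kappa_2,\gamma_1$. We use the covariance inequality of Davydov (1968): if $F$ and $F'$ are measurable with respect to $\sigma(Z_s:s\le t)$ and $\sigma(Z_s:s\ge t+k)$ respectively, then

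$$|\operatorname{Cov}(F,F')|\le12\,\alpha(k)^{1/2}\|F\|_{L^4}\|F'\|_{L^4}, \tag{A2.2}$$

where we set $\alpha(0)=1$.

Let $L\ge1$ and $m=\lceil L\sqrt{n/d}\,\rceil$. Following Bernstein's block method, cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. Let $b_1,\dots,b_J$ be the sums of $\zeta_t/(4m)$ over the odd-numbered blocks. Then $J\le md$, and $\mathbb Ee^{4|b_j|}\le2$ by Jensen's inequality.

If $t_1\le\dots\le t_4$ have largest consecutive gap $k$, applying (A2.2) across that gap gives

$$|\mathbb E\zeta_{t_1}\zeta_{t_2}\zeta_{t_3}\zeta_{t_4}|\le c\,\alpha(k)^{1/2}+|\mathbb E\zeta_{t_1}\zeta_{t_2}|\,|\mathbb E\zeta_{t_3}\zeta_{t_4}|.$$

A block contains at most $3m(k+1)^2$ such quadruples. Within a block, (A2.2) also gives $\sum_{s,t}|\mathbb E\zeta_s\zeta_t|\le cm$. Hence $\mathbb Eb_j^4\le c/m^2$, and Cauchy–Schwarz yields

$$\mathbb Ee^{b_j}\le1+\mathbb E\,b_j^2e^{|b_j|}\le1+c/m.$$

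Set $R_0=1$. Let $R_j=R_{j-1}e^{b_j}$ if $R_{j-1}\le e^{Ld}$, and $R_j=R_{j-1}$ otherwise. Applying (A2.2) to $F=R_{j-1}\mathbf 1\{R_{j-1}\le e^{Ld}\}$ and $F'=e^{b_j}$ gives

$$\mathbb ER_j\le(1+c/m)\,\mathbb ER_{j-1}+c\,e^{Ld}\alpha(m)^{1/2}.$$

If $\sum_jb_j>Ld$, then $R_J>e^{Ld}$. Iterating and using Markov's inequality, we obtain

$$\mathbb P\Big(\sum_jb_j>Ld\Big)\le e^{cd}\big(e^{-Ld}+c\,md\,\alpha(m)^{1/2}\big). \tag{A2.3}$$

The sample size condition gives $m^{\gamma_1}\ge L^{\gamma_1}d/c$. By (A2), $m\,\alpha(m)^{1/2}\le c\exp(-L^{\gamma_1}d/c)$. We may therefore choose $L=L(C_3,\kappa_1,\kappa_2,\gamma_1)$ so that the right side of (A2.3) is at most $\frac12e^{-(C_3+5)d}$ for all $d\ge1$.

The same bound holds for the even-numbered blocks. Thus $\sum_t\zeta_t\le8mLd$ outside an event of probability at most $e^{-(C_3+5)d}$. Since $n/d\ge\kappa_2/2$, we have $m\le(L+\sqrt{2/\kappa_2})\sqrt{n/d}$, and (A2.1) follows. ∎
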